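# The Optimal Mask for Mixed Sample Data Augmentation: A Minimax Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixed sample data augmentation (MSDA) combines two training images through a mask. We find the optimal mask for pooled linear classifiers on stationary Gaussian images. With no Taylor approximation of the loss, we show that least-squares MSDA is discriminant analysis with a smoothed periodogram, whose weights are the power spectrum of the mask. The best spectrum is given by water-filling, and a random sinusoidal mask (**WMix**) realizes it. Whenever the number of channels grows and the task is learnable, WMix attains the minimax risk over *all learning algorithms*, including the leading constant. We also prove lower bounds for entire families of masks. On short-range tasks, every two-valued mask, such as CutMix, FMix or HMix, has a suboptimal rate. In an explicit range of sample sizes, so does every mask with values in $[0,1]$. When channels far outnumber images, Gaussian Mixup (GMix) has the optimal rate and needs $9/8$ times as many images as WMix. Under a concentration assumption, feature-level WMix remains rate optimal for deep backbones and non-Gaussian images.

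## 1 Introduction

MSDA trains a classifier on images $M\odot x_i+(1-M)\odot x_j$ with correspondingly mixed labels. The mask $M$ is a constant in Mixup [1], a box in CutMix [2], a thresholded random field in FMix [3], and a smooth function in SmoothMix [4] and TopoMix [5]. Park, Yun and Chun [6] showed that, to second order, a mask acts through the coefficients $a_{jk}=\mathbb E[(1-M_j)(1-M_k)]$, and they proposed the intermediate masks HMix and GMix. They regarded a closed form for the best mask as out of reach. They also hypothesized that the range of spatial dependence decides between Mixup and CutMix, and left masks with values outside $[0,1]$ for future work. This leaves two questions: *given a task, which mask is best?* And *how far is the best mask from the best learning algorithm?*

Existing theory describes augmentation as regularization [6–9] or studies particular methods. Oh and Yun [10] showed that Mixup reduces the sample complexity of finding the Bayes direction between well-separated Gaussians, and that masking can distort this direction. Feature-learning analyses [11, 12] show that CutMix learns features that vanilla training misses. To our knowledge, no earlier result identifies an optimal mask.

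We answer both questions in a model where spatial dependence can be specified freely. We derive a sharp risk formula for masks (Theorem 2), minimize it in closed form, and prove that no algorithm does asymptotically better (Theorem 3). The optimal mask oscillates on short-range tasks and degenerates to Mixup on long-range tasks, which makes the hypothesis of [6] precise. We then prove that hard edges (Theorem 4) and the constraint $0\le M\le1$ (Theorem 5) each have a cost that no choice of shape, size or distribution removes. Section 5 treats deep backbones and cross-entropy.

Several ingredients are classical. The bias–variance analysis of spectral windows, the optimality of the parabolic window and the relative efficiency of the Gaussian window come from spectral and density estimation [13–15]. Water-filling weights appear in Sacks and Ylvisaker [16] as optimal *linear* estimators. Our minimax lower bound uses a concentrating Gaussian prior in the manner of Pinsker [17]. The triangle inequality for two-valued fields is standard in geostatistics [18]. What is new is the link to MSDA, the exact optimality of a mask among all learners, and the two lower bounds over masks.

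## 2 A Statistical Framework for Mask Design

An image is a map $x:\mathbb Z_N^2\to\mathbb R^{d+1}$, with $P=N^2$ patches and $d+1\ge2$ channels. A bar denotes the average over patches. The training set has $m\ge4$ independent images, half with each label $y=\pm1$.

A *mask* is a square-integrable random function $M:\mathbb Z_N^2\to\mathbb R$, independent of the data. We put $\lambda=\overline M$. The mask is *interpolating* if $0\le M\le 1$. It is *hard* if each realization takes at most two values. CutMix, FMix, HMix, Mixup and all random alternations among them are hard.

We draw $i,j$ independently and uniformly, give $x_i,x_j$ independent uniform cyclic shifts, and form

$$\tilde x=M\odot x_i+(1-M)\odot x_j,\qquad \tilde y=\lambda y_i+(1-\lambda)y_j .$$

The classifier is global average pooling followed by a linear layer, and its loss is

$$L_m^{\rm MSDA}(\theta,\theta_{\rm b})=\mathbb E\big(\theta^\top\overline{\tilde x}+\theta_{\rm b}-\tilde y\big)^2. \tag{1}$$

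Let $\hat\theta_M$ be the minimizing $\theta$, taken of least norm if it is not unique.

**Remark 1.** In [6], the label weight only has to satisfy $\mathbb E[M\mid\lambda]=\lambda\vec 1$. For the loss (1), that convention merely rescales $\hat\theta_M$.

**Tasks.** Frequencies are the points $\omega\in\frac{2\pi}N\mathbb Z^2\cap(-\pi,\pi]^2$. With $\operatorname{cas}=\cos+\sin$, put

$$z_\omega(x)=P^{-1/2}\sum_p\operatorname{cas}(\omega\cdot p)\,x(p).$$

A task has the form $x(p)=y\mu+\xi(p)$, where $\xi$ is a centered Gaussian field invariant under translations and under $p\mapsto-p$. Equivalently, the $z_\omega(\xi)$ are independent $\mathcal N(0,S_\omega)$ vectors with $S_\omega=S_{-\omega}$. We write $\Omega=S_0$ and assume $\Omega\succ0$.

Spatial dependence is specified by an *envelope*: an even function $\ell_\omega\in[0,1]$ with $\ell_0=0$, not identically zero. For $\Delta>0$, the class $\mathcal P(\ell,\Delta)$ consists of all tasks with

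$$(1-\ell_\omega)\Omega\preceq S_\omega\preceq(1+\ell_\omega)\Omega\ \text{ for all }\omega,\qquad \Delta_0^2:=P\mu^\top\Omega^{-1}\mu\ge\Delta^2 .$$

Short-range dependence means that $\ell$ is small near zero. The envelope $\ell_\omega=1\{\omega\neq0\}$ allows dependence across the whole image.

**Risk.** The Bayes classifier is $\operatorname{sign}(\mu^\top\Omega^{-1}\bar x)$. Like [10], we measure alignment with its direction, using

$$\mathcal E(\theta)=1-\frac{(\theta^\top\mu)_+^2}{(\theta^\top\Omega\theta)(\mu^\top\Omega^{-1}\mu)},\qquad \mathcal E(0)=1 .$$

If $\theta^\top\mu>0$, the test error of $\operatorname{sign}(\theta^\top\bar x)$ is $\Phi(-\Delta_0\sqrt{1-\mathcal E(\theta)})$. Thus $\mathcal E$ is the fraction of the Bayes error exponent that is lost. Define

$$\mathcal R(M)=\sup_{\mathcal P(\ell,\Delta)}\mathbb E\,\mathcal E(\hat\theta_M),\qquad \mathcal R_*=\inf_{\hat\theta}\sup_{\mathcal P(\ell,\Delta)}\mathbb E\,\mathcal E(\hat\theta).$$

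The infimum is over all, possibly randomized, functions of the training set.

**Notations.** We put $v=d/m$ and $\widehat M(\omega)=P^{-1}\sum_pM(p)e^{-\mathrm i\omega\cdot p}$. The *spectrum* of a mask is the probability vector $w$ given by

$$A_\omega=\mathbb E|\widehat M(\omega)|^2+\mathbb E|\widehat{1-M}(\omega)|^2,\qquad A=\sum_\omega A_\omega,\qquad w_\omega=A_\omega/A .$$

For $\omega\ne0$, we have $A_\omega=2P^{-2}\sum_{j,k}a_{jk}\cos(\omega\cdot(j-k))$, so $w$ is a Fourier transform of the coefficients of [6]. If $w_0<1$, then $w^\circ$ denotes $w$ conditioned on $\omega\ne0$. The letters $c,C$ denote positive absolute constants.

## 3 A Minimax Theory of MSDA

**From an MSDA loss to a smoothed periodogram.** Put $x_{\rm av}=\frac1m\sum_i\bar x_i$, $\hat\mu=\frac1m\sum_iy_i\bar x_i$ and $r_i=\bar x_i-x_{\rm av}-y_i\hat\mu$. Define

$$\hat S_0=\frac Pm\sum_ir_ir_i^\top,\qquad \hat S_\omega=\frac1m\sum_iz_\omega(x_i)z_\omega(x_i)^\top\ \ (\omega\ne0),\qquad \hat\Omega_w=\sum_\omega w_\omega\hat S_\omega .$$

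**Theorem 1.** *For every mask and every training set with $\hat\mu\ne0$,*

$$L_m^{\rm MSDA}=(\theta^\top x_{\rm av}+\theta_{\rm b})^2+A_0(\theta^\top\hat\mu-1)^2+\frac AP\,\theta^\top\hat\Omega_w\theta. \tag{2}$$

*Hence $\hat\theta_M$ is a positive multiple of the least-norm minimizer of $\theta^\top\hat\Omega_w\theta$ subject to $\theta^\top\hat\mu=1$. If $\hat\Omega_w$ is invertible, it is a positive multiple of $\hat\Omega_w^{-1}\hat\mu$.*

*Proof outline of Theorem 1.* Averaging over shifts removes all cross terms between frequencies. See Appendix A. ∎

Mixup has $w=\delta_0$ and reproduces vanilla training, as is known for least squares [19]. Every other mask also uses nonzero frequencies to estimate $\Omega$.

*What does a mask gain, and what does it pay?* Define

$$b(w)=\sum_\omega w_\omega\ell_\omega,\qquad Q(w)=b(w)^2+v\sum_\omega w_\omega^2+\frac v{\Delta^2}. \tag{3}$$

The first term of $Q$ is the bias from using nonzero frequencies. The second is a variance term, in which each image counts $1/\sum_\omega w_\omega^2$ times. The third is the cost of estimating $\mu$.

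**Theorem 2.** *For every mask, the bound*

$$|\mathcal R(M)-Q|\le C\big(Q^{3/2}+u\sqrt Q+u^2\big)$$

*holds with each of the following choices:*

*(a) $Q=Q(w)$ and $u=v\max_\omega w_\omega$;*

*(b) $Q=Q(w^\circ)$ and $u=v\max_\omega w^\circ_\omega+v^{-1/2}$, provided $w_0<1$.*

*In particular, $\mathcal R(M)\sim Q$ whenever $Q\to0$ and $u^2=o(Q)$.*

*Proof outline of Theorem 2.* We expand $\hat\Omega_w^{-1}$ around $\Omega^{-1}$. For (b), $\hat S_0$ affects fewer than $m$ random directions, however large its weight is. See Appendix B. ∎

**The water-filling mask.** Let $\tau>0$ be the unique solution of $\sum_\omega\ell_\omega(\tau-\ell_\omega)_+=v$, and put

$$\Psi=\sum_\omega(\tau-\ell_\omega)_+,\qquad w^*_\omega=\frac{(\tau-\ell_\omega)_+}{\Psi},\qquad Q_*=\frac{v\tau}\Psi+\frac v{\Delta^2}. \tag{4}$$

Fix any $\lambda\in(0,1)$. **WMix** draws one frequency $\omega$ from $(w^*)^\circ$ and uses

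$$M(p)=\lambda+\alpha\operatorname{cas}(\omega\cdot p),\qquad 2\alpha^2=\big(\lambda^2+(1-\lambda)^2\big)\frac{1-w_0^*}{w_0^*}. \tag{5}$$

This mask has $A_\omega=2\alpha^2(w^*)^\circ_\omega$ for $\omega\ne0$, so its spectrum is exactly $w^*$.

**Theorem 3.** *Let $d\to\infty$, with $m,N,\ell,\Delta$ varying arbitrarily. Then $\mathcal R_*\to0$ if and only if $Q_*\to0$, and in that case*

$$\mathcal R(\mathrm{WMix})\sim\mathcal R_*\sim Q_* .$$

*If also $vQ_*\to\infty$, the same holds with any amplitude $\alpha>0$ in (5), and thus for an interpolating mask. If instead $v=o(\min_{\omega\ne0}\ell_\omega^2)$, the same holds for Mixup.*

*Proof outline of Theorem 3.* Theorem 2 gives the upper bounds. For the lower bound, we plant a random dependence between channels with frequency profile $(\tau-\ell_\omega)_+$. In high dimension, this Gaussian prior concentrates just inside the boundary of the task class, so no constant is lost. See Appendix C. ∎

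**Summary.** A mask acts only through its spectrum (Theorem 1), at the cost given by (3) (Theorem 2). Choosing the mask well is asymptotically as powerful as choosing the whole learning algorithm (Theorem 3).

## 4 Comparison of Mask Designs: The Role of Edges and Range

The next two theorems hold for all masks of a given type, including those for which the error term of Theorem 2 is large. Let $\rho(\omega)=4-2\cos\omega_1-2\cos\omega_2$.

*Can a well-designed hard mask be optimal?*

**Theorem 4.** *Suppose that $\ell_\omega=1$ whenever $\rho(\omega)\ge1$, and that $1/P\le v\le P$. Then every hard mask, interpolating or not, satisfies*

$$\mathcal R(M)\ge c\sqrt{v/P}.$$

*Proof outline of Theorem 4.* A two-valued function that varies on the scale of $t$ patches must put a fraction of order $1/t$ of that variation at high frequencies. The trained classifier therefore either relies on few frequencies and has large variance, or has bias of order $1/t$. See Appendix D. ∎

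*Is anything gained by leaving $[0,1]$?*

**Theorem 5.** *For every envelope, every interpolating mask satisfies $\mathcal R(M)\ge c\min(v,1/v)$. Mixup satisfies $\mathcal R(M)=1$ when $m\le d+1$.*

*Proof outline of Theorem 5.* An interpolating mask has $w_0\ge1/2$, so it cannot discount the noisy matrix $\hat S_0$. See Appendix D. ∎

**Comparison on short-range tasks.** Take $\ell_\omega=\min(1,L\rho(\omega))$ with $L\ge1$ fixed, so that $\sqrt L$ plays the role of a correlation length. Take $\Delta^2/P$ bounded below, so that the signal per patch does not vanish. Put $\varepsilon=v/P=d/(mP)$. GMix of width $s$ is the mask $1-M(p)=\exp(-|p|^2/2s^2)$, where $|p|$ is the distance to the origin on the torus.

**Theorem 6.** *In this setting, let $d,N\to\infty$ with $P^{-2}\ll v\ll P$. Then*

$$\mathcal R(\mathrm{WMix})\sim\mathcal R_*\sim\tfrac13(24\pi L\varepsilon)^{2/3}.$$

*(a) If $v\ll P^{2/5}$, then $\mathcal R(M)/\mathcal R_*\to\infty$ uniformly over interpolating masks.*

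*(b) If $v\gg P^{2/5}$, then GMix has risk $\sim L^2s^{-4}+2\pi s^2\varepsilon$ for $1\ll s\ll\varepsilon^{-1/2}$, and the following table holds.*

| Method | Worst-case risk |
|---|---|
| Vanilla training, Mixup | $1$ |
| Best hard mask (order attained by CutMix) | $\asymp\varepsilon^{1/2}$ |
| GMix with $s^6=L^2/(\pi\varepsilon)$ | $\sim\frac13(27\pi L\varepsilon)^{2/3}$ |
| Interpolating WMix | $\sim\frac13(24\pi L\varepsilon)^{2/3}$ |
| Best learning algorithm | $\sim\frac13(24\pi L\varepsilon)^{2/3}$ |

The proof is in Appendix E. Since $\varepsilon\propto1/m$, GMix needs $27/24=9/8$ times as many images as the best algorithm. The two proposals of [6] thus behave differently. HMix changes only the contrast of a box, so it has the same $w^\circ$ as CutMix with that box. GMix removes the edge and improves the exponent.

## 5 Beyond Linear Least Squares: Deep Backbones and Cross-Entropy

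**Deep backbones.** Let $\mathcal G$ be any set of at most $e^d$ networks, for example all settings of $d$ bits of weights. Each $g\in\mathcal G$ maps an image to a score map $g(x):\mathbb Z_N^2\to\mathbb R$. We mix the score maps, which is the same as mixing the last feature maps before a linear layer. Let $\hat g$ minimize (1) jointly over $g$ and the scalars $\theta,\theta_{\rm b}$.

The images need not be Gaussian. Put $S^g_\omega=\frac12\sum_y\operatorname{Var}(z_\omega(g(x))\mid y)$. We assume, for every $g$, that:

1. given $y$, the law of $g(x)$ is translation invariant, with mean $\mu_y^g$;
2. $S_0^g>0$ and $|S_\omega^g/S_0^g-1|\le\ell_\omega$;
3. given $y$, this law satisfies the log-Sobolev inequality $\operatorname{Ent}(F^2)\le2KS_0^g\,\mathbb E|\nabla F|^2$.

The third condition holds if the images are Lipschitz functions of Gaussian noise, the networks are uniformly Lipschitz, and $S_0^g$ is bounded below. We evaluate $g$ by the Fisher ratio of its pooled score, $J(g)=P(\mu^g_+-\mu^g_-)^2/(4S_0^g)$, and assume $J_*:=\max_gJ(g)\ge\Delta^2$. The quantity $1-J/J_*$ is the analogue of $\mathcal E$.

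**Theorem 7.** *For every mask, with probability at least $1-4e^{-d}$,*

$$1-J(\hat g)/J_*\le C_K\big(\sqrt{Q(w)}+v\max_\omega w_\omega\big),$$

*where $C_K$ depends only on $K$. For WMix, this gives $1-J(\hat g)/J_*\le 2C_K\sqrt{Q_*}$ when $Q_*\le1$.*

*Conversely, let $d\ge3$ and $Q_*\le1$. There are a class $\mathcal G$ and a family of tasks satisfying the assumptions with $K=2$, such that every algorithm selecting from $\mathcal G$ has $1-J/J_*\ge c\sqrt{Q_*}$ with probability at least $1/2$ on one of these tasks.*

**Cross-entropy.** Return to the linear classifier $f=\theta^\top\overline{\tilde x}+\theta_{\rm b}$, now with the loss $\mathbb E[\log\cosh f-\tilde yf]$. Up to a constant, this is cross-entropy with logit $2f$. For a fixed training set, put $\zeta=\overline{\tilde x}-x_{\rm av}-\tilde y\hat\mu$ and $\Sigma=\mathbb E\zeta\zeta^\top$.

**Theorem 8.** *Suppose that $\lambda\in[0,1]$, that $\mathbb P(\lambda\notin\{0,\frac12,1\})>0$, and that $\Sigma$ is invertible. Put*

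$$\delta^2=\frac{\operatorname{ess\,sup}\zeta^\top\Sigma^{-1}\zeta}{\hat\mu^\top\Sigma^{-1}\hat\mu}.$$

*There are a constant $C'$ and a positive function $\pi(\lambda)$, depending only on the law of $\lambda$, with the following property. If $C'\delta<1$, the cross-entropy minimizer $\theta$ is a positive multiple of $B^{-1}\hat\mu$, where*

$$(1-C'\delta)\hat\Omega_{w'}\preceq B\preceq(1+C'\delta)\hat\Omega_{w'}$$

*and $w'$ is the spectrum of the mask law reweighted by $\pi(\lambda)$.*

Since $\zeta$ does not involve $\mu$, bounded masks have $\delta\to0$ as the classes move apart. If $\lambda$ is constant, as for WMix, then $w'=w$, and the two losses select the same direction in that limit. Theorems 7 and 8 are proved in Appendix F.

## 6 Conclusion

For pooled classification of stationary images, the optimal mask has a closed form and matches the best learning algorithm. Hard edges and the range $[0,1]$ are both real restrictions.

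The scope of these results has limits. They are worst-case statements about stationary images and data-independent masks, and they do not predict rankings on object-recognition benchmarks, where [6] found HMix competitive. The shape of the mask matters at leading order only when $v/\Delta^2$ does not dominate (3). For deep backbones, we obtain the optimal rate for feature-level mixing, but not the optimal constant.

## Appendix

We use three standard facts.

**Fact 1** [20, 21]. Let $X$ be a centered vector made of independent blocks, each satisfying $\operatorname{Ent}(F^2)\le2\sigma^2\mathbb E|\nabla F|^2$. Gaussian blocks with covariance $\preceq\sigma^2I$ qualify. For a vector $a$, a matrix $B$ and $t>0$, each of the following holds with probability at least $1-2e^{-t}$:

$$|a^\top X|\le C\sigma|a|\sqrt t,\qquad |X^\top BX-\mathbb EX^\top BX|\le C\sigma^2\big(\|B\|_F\sqrt t+\|B\|t\big).$$

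**Fact 2** [22]. If $X$ is a centered Gaussian vector, then $\mathbb P(|X-a|\le r)\le\mathbb P(|X|\le r)$ for all $a$ and $r$.

**Fact 3.** A nonnegative quadratic form $\Theta$ in centered Gaussian variables has $\mathbb E\Theta^2\le3(\mathbb E\Theta)^2$. By the Paley–Zygmund inequality, $\mathbb P(\Theta\ge\mathbb E\Theta/2)\ge1/12$.

We write $e_0,\dots,e_d$ for the standard basis and $\Pi$ for the projection onto $e_0^\perp$. For $g\in\mathbb R^d$, we put $T_g=\begin{pmatrix}1&g^\top\\0&I\end{pmatrix}$.

### A Proof of Theorem 1

We have $\overline{\tilde x}=x_{\rm av}+\tilde y\hat\mu+\zeta_1+\zeta_2$. Here, by Parseval's identity,

$$\zeta_1=\lambda r_i+\sum_{\omega\ne0}\widehat M(-\omega)\,\widehat{x_i}(\omega)\,e^{\mathrm i\omega\cdot s},$$

where $s$ is the shift of $x_i$. The vector $\zeta_2$ is defined in the same way from $1-M$ and $x_j$. The $r_i$ sum to zero in each class, so $\zeta_1$ and $\zeta_2$ are independent and centered given $(M,y_i,y_j)$.

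The functions $s\mapsto e^{\mathrm i\omega\cdot s}$ are orthonormal, and $z_\omega z_\omega^\top+z_{-\omega}z_{-\omega}^\top=2P\operatorname{Re}\big(\hat x(\omega)\hat x(\omega)^*\big)$. Therefore

$$\mathbb E[\zeta_1\zeta_1^\top\mid M]=P^{-1}\sum_\omega|\widehat M(\omega)|^2\hat S_\omega, \tag{6}$$

and likewise for $\zeta_2$. Since $\mathbb E\tilde y=0$ and $\mathbb E\tilde y^2=A_0$, expanding the square gives (2).

The intercept removes the first term of (2). Let $q$ be the minimum of $\theta^\top\hat\Omega_w\theta$ subject to $\theta^\top\hat\mu=1$. Under the constraint $\theta^\top\hat\mu=t$, the least loss is $A_0(t-1)^2+Aqt^2/P$. This has a unique minimizer $t>0$, which proves the remaining claims. ∎

### B Proof of Theorem 2

We may assume $Q,u\le1$, since otherwise the claim follows from $0\le\mathcal R\le1$.

When $\hat\Omega_w$ is invertible, $\mathcal E(\hat\theta_M)$ is unchanged by an invertible linear map of the channels. When it is singular, we use only $0\le\mathcal E\le1$. So we may take $\Omega=I$ and $\mu$ a positive multiple of $e_0$. Then

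$$\hat\mu=|\mu|(e_0+\eta),\qquad\eta\sim\mathcal N\big(0,I/(m\Delta_0^2)\big),\qquad\hat\Omega_w=\sum_k\gamma_kZ_kZ_k^\top. \tag{7}$$

Each $\omega\neq0$ contributes $m$ vectors $Z_k\sim\mathcal N(0,S_\omega)$ with weight $\gamma_k=w_\omega/m$, and $\omega=0$ contributes $m-2$ such vectors. All the $Z_k$ and $\eta$ are independent.

**(a)** Let $\delta=\|\hat\Omega_w-I\|+|\eta|$. We have

$$\|\mathbb E\hat\Omega_w-I\|\le b(w)+2u,\qquad d\sum_k\gamma_k^2\le Q,\qquad d\max_k\gamma_k\le u.$$

Apply Fact 1 on a $1/4$-net of the unit sphere with at most $9^{d+1}$ points. For $t\ge1$, this gives

$$\mathbb P\big(\|\hat\Omega_w-\mathbb E\hat\Omega_w\|>Ct(\sqrt Q+u)\big)\le2e^{-t}.$$

Hence $\mathbb E\delta^3\le C(\sqrt Q+u)^3$.

If $\delta\le1/10$, then $\hat\Omega_w^{-1}(e_0+\eta)=e_0+\eta-(\hat\Omega_w-I)e_0+O(\delta^2)$. Consequently

$$\mathcal E(\hat\theta_M)=|\Pi(\eta-\hat\Omega_we_0)|^2+O(\delta^3). \tag{8}$$

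This also holds for $\delta>1/10$, because $\mathcal E\le1$ and the main term is at most $\delta^2$.

Write $S_k$ for the covariance of $Z_k$. By the Gaussian fourth-moment formula, the main term has expectation

$$\frac v{\Delta_0^2}+\Big|\sum_\omega w_\omega\Pi S_\omega e_0\Big|^2+\sum_k\gamma_k^2\Big[(e_0^\top S_ke_0)\operatorname{tr}(\Pi S_k)+|\Pi S_ke_0|^2\Big].$$

At frequency $\omega$, the bracket is within $4d\ell_\omega$ of $d$. So the last sum equals $v\sum_\omega w_\omega^2+O(u\,b(w)+u^2)$, where $u^2$ accounts for the two missing vectors at $\omega=0$.

The first two terms sum to at most $v/\Delta^2+b(w)^2$. Equality holds for the admissible task with $\Delta_0=\Delta$ and $S_\omega=I+\ell_\omega(e_0e_1^\top+e_1e_0^\top)$. This proves (a).

**(b)** Put $B=\hat\Omega_{w^\circ}$, and define $\delta$ using $B$. Then $\hat\Omega_w$ is a multiple of $B+a\hat S_0$ for some $a>0$. On the event $\delta\le1/10$, let

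$$\theta^\circ=B^{-1}(e_0+\eta),\qquad\theta=(B+a\hat S_0)^{-1}(e_0+\eta).$$

The vector $\theta$ minimizes $(\theta-\theta^\circ)^\top B(\theta-\theta^\circ)+a\,\theta^\top\hat S_0\theta$. Let $\Pi_0$ project onto the range of $\hat S_0$. Comparing $\theta$ with $\theta^\circ-\Pi_0\theta^\circ$ gives $|\theta-\theta^\circ|\le2\delta'$, where $\delta'=|\Pi_0\theta^\circ|$.

The range of $\hat S_0$ is rotation invariant in law, is independent of $(B,\eta)$, and has dimension below $m$. Thus $\mathbb E[\delta'^2;\delta\le1/10]\le C/v$.

Now $\sqrt{\mathcal E(\theta)}$ is the distance from $e_0$ to the ray through $\theta$. As $|\theta^\circ|\ge1/2$, it differs from $\sqrt{\mathcal E(\theta^\circ)}=O(\delta)$ by $O(\delta')$. So (8) holds with $B$ in place of $\hat\Omega_w$, with an additional error $O(\delta\delta'+\delta'^2)$ on this event. The computation in (a) and the Cauchy–Schwarz inequality finish the proof. ∎

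### C Proof of Theorem 3

**Water-filling identities.** Put $R=v\tau/\Psi=vw_0^*$. The equation for $\tau$ gives $b(w^*)=v/\Psi$ and $\sum_\omega(\tau-\ell_\omega)_+^2=\tau\Psi-v$. Hence $Q(w^*)=R+v/\Delta^2=Q_*$, and

$$\frac1R=\frac1{\tau^2}+\frac1v\sum_\omega\Big(1-\frac{\ell_\omega}\tau\Big)_+^2. \tag{9}$$

The partial derivatives of $Q$ at $w^*$ are $2v\max(\tau,\ell_\omega)/\Psi$, and they are smallest on the support of $w^*$. By convexity, $Q_*=\min_wQ(w)$.

**Upper bounds.** Assume $Q_*\to0$. For WMix, Theorem 2(a) applies with $u=R\le Q_*$.

If $vQ_*\to\infty$, then $w_0^*=R/v\to0$, so $Q((w^*)^\circ)\sim Q_*$. Theorem 2(b) then applies to every amplitude, with $u^2=O(R^2+1/v)=o(Q_*)$.

Finally, let $\ell_{\min}=\min_{\omega\neq0}\ell_\omega$ and suppose $v=o(\ell_{\min}^2)$. The equation for $\tau$ gives $\tau>\ell_{\min}$ and $\Psi-\tau\le v/\ell_{\min}$. Thus $R\sim v$ and $Q(\delta_0)\sim Q_*$, and Theorem 2(a) applies to Mixup.

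**A prior on tasks.** Assume $Q_*\to0$ and fix $\kappa\in(0,1)$. Put $t=\min(\tau,Q_*^{1/4})$ and $\psi_\omega=(t-\ell_\omega)_+$. Draw independently

$$U\sim\mathcal N(0,\kappa I_d/d),\qquad\nu\sim\mathcal N(0,\kappa\sqrt{Q_*}\,I_d/d),$$

and define a task by

$$S_\omega=T_{\psi_\omega U}T_{\psi_\omega U}^\top,\qquad\sqrt P\mu=\Delta\,T_{tU}\binom1\nu .$$

Its separation is $\Delta_0^2=\Delta^2(1+|\nu|^2)$. Moreover $T_{tU}^{-1}S_\omega T_{tU}^{-\top}=T_gT_g^\top$, where $|g|=\min(t,\ell_\omega)|U|$. Since $\|T_gT_g^\top-I\|\le|g|+|g|^2$, the task lies in $\mathcal P(\ell,\Delta)$ whenever $(1+t)|U|\le1$. This event and the event $|\nu|\le Q_*^{1/4}$ both have probability tending to one.

Let an algorithm output $\hat\theta=(\theta_0,\theta_\perp)$. Put $\hat\beta=\theta_\perp/\theta_0$, or $\hat\beta=0$ if $\theta_0=0$, and put $\beta=\nu-tU$. When $\mathcal E(\hat\theta)<1$, it is the squared sine of the acute angle between $(\theta_0,\theta_\perp+t\theta_0U)$ and $(1,\nu)$. Therefore

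$$\mathcal E(\hat\theta)\le Q_*\ \text{ and }\ |\nu|\le Q_*^{1/4}\quad\Longrightarrow\quad|\hat\beta-\beta|^2\le(1+o(1))\,\mathcal E(\hat\theta). \tag{10}$$

**The posterior.** Write $y_iz_\omega(x_i)=(V_{i\omega},X_{i\omega})\in\mathbb R\times\mathbb R^d$. Given $(U,\nu)$, these pairs are independent, with

$$X_{i\omega}\sim\mathcal N(\Delta\nu1_{\omega=0},I),\qquad V_{i\omega}\mid X_{i\omega}\sim\mathcal N(\Delta1_{\omega=0}+\psi_\omega U^\top X_{i\omega},1).$$

The likelihood factorizes, so $\nu$ and $U$ are independent Gaussians under the posterior. The posterior covariance of $\beta$ is

$$\Gamma=\Big(\frac d{\kappa\sqrt{Q_*}}+m\Delta^2\Big)^{-1}I+t^2H^{-1},\qquad H=\frac d\kappa I+\sum_{i,\omega}\psi_\omega^2X_{i\omega}X_{i\omega}^\top .$$

Let $G\sim\mathcal N(0,I_d)$ be independent of everything else. By Fact 2, for every $r$,

$$\mathbb P(|\hat\beta-\beta|^2\le r)\le\mathbb P(G^\top\Gamma G\le r). \tag{11}$$

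Since $\Delta^2/v\ge1/Q_*$, the first part of $\Gamma$ contributes $(1+o_{\mathbb P}(1))\,v/\Delta^2$ to $G^\top\Gamma G$.

For the second part, let $n$ be the unit vector along the projection of $G$ onto $\nu^\perp$. By Cauchy–Schwarz, $G^\top H^{-1}G\ge(n^\top G)^2/(n^\top Hn)$. The numerator is $\chi^2_{d-1}$. Given $(G,\nu)$, the variables $n^\top X_{i\omega}$ are independent standard Gaussians. So the denominator has mean $d/\kappa+m\sum_\omega\psi_\omega^2\ge d$, and its variance is at most twice its mean. Hence

$$t^2G^\top H^{-1}G\ge\frac{\kappa-o_{\mathbb P}(1)}{t^{-2}+v^{-1}\sum_\omega(1-\ell_\omega/t)_+^2}.$$

By (9), $t\le\tau$ and $R\le Q_*$, this denominator is at most $Q_*^{-1/2}+1/R\sim1/R$. We conclude that $G^\top\Gamma G\ge(\kappa-o_{\mathbb P}(1))Q_*$.

By (10) and (11), $\mathbb P(\mathcal E(\hat\theta)\le\kappa^2Q_*)\to0$ uniformly over algorithms. The task is admissible with probability tending to one, so $\mathcal R_*\ge(1-o(1))\kappa^2Q_*$. Letting $\kappa\uparrow1$ proves the lower bound.

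**Learnability.** Suppose that $\mathcal R_*\to0$ while $Q_*$ stays bounded below along a subsequence. Choose $q\to0$ with $\mathcal R_*=o(q)$. By (3), doubling $m$ reduces $Q_*=\min_w Q(w)$ by a factor of at most two, and $Q_*\to0$ as $m\to\infty$. So we can enlarge $m$ until $Q_*\in[q/2,q]$. More data cannot increase $\mathcal R_*$, which contradicts the lower bound. ∎

### D Proofs of Theorems 4 and 5

#### D.1 Two tasks

Let $\mathcal H$ be a symmetric, possibly empty, set of frequencies on which $\ell=1$. Set $S_\omega=I$ outside $\mathcal H$. On $\mathcal H$, set $S_\omega=0$ (Task I) or $S_\omega=(e_0+e_1)(e_0+e_1)^\top$ (Task II). Both spectra are admissible. We take $\mu=ae_0$ and let $a\to\infty$, so that $\eta\to0$ in (7).

From now on, $k$ ranges over the vectors in (7) with $\gamma_k>0$ and frequency outside $\mathcal H$. Write $Z_k=(V_k,X_k)\in\mathbb R\times\mathbb R^d$ and $Y=\sum_k\gamma_kX_kX_k^\top$.

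**Lemma 1.** *If there are fewer than $d$ such indices, then $\mathcal R(M)=1$. Otherwise, with $W=\sum_k\gamma_k^2|Y^{-1}X_k|^2$,*

$$\mathcal R(M)\ge c\,\mathbb E\min(1,W),\qquad\mathcal R(M)\ge c\,\mathbb E\min\Big(1,\frac{w(\mathcal H)\operatorname{tr}Y^{-1}}d\Big)^2. \tag{12}$$

*Proof.* Suppose there are fewer than $d$ indices. In Task I, $\ker\hat\Omega_w$ is a uniformly distributed subspace of dimension at least two. So $\mathcal A=\{\phi:(1,\phi)\in\ker\hat\Omega_w\}$ is almost surely an affine space of positive dimension.

Applying $T_g$ to the channels gives another admissible task. In the original coordinates, this changes only the tie-breaking norm, whose square becomes $\theta_0^2+|\theta_\perp-\theta_0g|^2$. As $a\to\infty$, the learned direction tends to $(1,\phi)$, where $\phi$ is the projection of $g$ onto $\mathcal A$. Its loss is $|\phi|^2/(1+|\phi|^2)$. Take $g=rG$ with $G$ an independent standard Gaussian vector, and let $r\to\infty$. Then $|\phi|\to\infty$ almost surely, and bounded convergence gives $\mathcal R(M)=1$.

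Otherwise $Y$ is almost surely invertible, so $\hat\Omega_w$ is positive definite on $e_0^\perp$. The constrained minimizer of Theorem 1 is then unique and continuous near $\eta=0$. Its limit is $(1,\phi)$, where $\phi$ minimizes

$$\sum_k\gamma_k(V_k+\phi^\top X_k)^2+\sigma(1+\phi_1)^2 .$$

In Task I, $\sigma=0$. In Task II, $\sigma$ is an independent nonnegative Gaussian quadratic form with mean $w(\mathcal H)$. In both cases, $\mathcal R(M)\ge\frac12\mathbb E\min(1,|\phi|^2)$.

In Task I, given the $X_k$, the vector $\phi=-\sum_k\gamma_kV_kY^{-1}X_k$ is centered Gaussian with $\mathbb E|\phi|^2=W$. Fact 3 gives the first bound.

In Task II, given the $X_k$ and $\sigma$, the variable $\phi_1$ is Gaussian with mean $-\sigma q/(1+\sigma q)$, where $q=(Y^{-1})_{11}$. Hence $\mathcal R(M)\ge c\,\mathbb E\min(1,\sigma q)^2$. By rotation invariance, $q$ has the law of $G^\top Y^{-1}G/|G|^2$. Given $Y$, this is at least $\operatorname{tr}Y^{-1}/(48d)$ with probability at least $1/24$, by Fact 3 and Markov's inequality. Applying Fact 3 to $\sigma$ gives the second bound. ∎

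#### D.2 Hard masks

Take $\mathcal H=\{\rho\ge1\}$. For an integer $1\le t\le N$, put $F=\{\omega:|\omega|_\infty<2\pi/t\}$, so that $|F|\le9P/t^2$.

**Lemma 2.** *Every hard mask satisfies $w(F^c)\le12\,t\,w(\mathcal H)$.*

*Proof.* Let $D(j)=\sum_\omega w_\omega(2-2\cos j\omega_1)$. By Parseval's identity, $D(j)$ is a fixed multiple of $\mathbb E\sum_p(M(p+(j,0))-M(p))^2$. The squared difference is a metric on any two-point set, so $D(j)\le jD(1)$.

Put $r=2-2\cos\omega_1\in[0,4]$. Since $2-2\cos2\omega_1=r(4-r)$, the case $j=2$ reads $\sum_\omega w_\omega r(2-r)\le0$. On $[0,4]$, we have $r(2-r)\ge r-12\cdot1\{r\ge1\}$. Hence $D(1)\le12w(\mathcal H)$.

If $|\omega_1|\ge2\pi/t$, then $|\sum_{j=0}^{t-1}\cos j\omega_1|\le\pi/|\omega_1|\le t/2$. Therefore

$$w\big(|\omega_1|\ge2\pi/t\big)\le\frac1t\sum_{j=0}^{t-1}D(j)\le\frac t2D(1)\le6t\,w(\mathcal H).$$

The same argument applies to $\omega_2$. ∎

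*Proof of Theorem 4.* By Lemma 1, we may assume that $Y$ is invertible. Split $Y=Y_F+Y'$ according to whether the frequency of $k$ lies in $F$. By Markov's inequality, with probability at least $1/2$,

$$\sum_{k\text{ in }F}|X_k|^2\le4md|F|\qquad\text{and}\qquad\operatorname{tr}Y'\le4d\,w(F^c).$$

We work on this event. Since $\operatorname{tr}(Y^{-1}Y_F)+\operatorname{tr}(Y^{-1}Y')=d$, one of these two traces is at least $d/2$.

If it is the first, Cauchy–Schwarz gives

$$\frac{d^2}4\le\Big(\sum_{k\text{ in }F}\gamma_kX_k^\top Y^{-1}X_k\Big)^2\le4md|F|\,W .$$

Thus $W\ge v/(16|F|)\ge vt^2/(144P)$.

If it is the second, note that the singular values of $Y'^{1/2}Y^{-1/2}$ are at most one. The sum of their squares is therefore at most their sum, and

$$\frac d2\le\operatorname{tr}(Y^{-1}Y')\le\|Y'^{1/2}Y^{-1/2}\|_{\rm nuc}\le\sqrt{\operatorname{tr}Y'\,\operatorname{tr}Y^{-1}} .$$

With Lemma 2, this gives $w(\mathcal H)\operatorname{tr}Y^{-1}/d\ge1/(192t)$.

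Adding the two bounds in (12) yields $\mathcal R(M)\ge c\min(vt^2/P,\,t^{-2})$. Choose $t=\lceil(P/v)^{1/4}\rceil$, which lies in $[1,N]$. ∎

#### D.3 Interpolating masks

*Proof of Theorem 5.* Take $\mathcal H=\emptyset$. Mixup has $m-2$ indices, so its claim follows from Lemma 1. For a general interpolating mask, we may again assume that $Y$ is invertible.

We have $A_0\ge1/2$ and $A=\mathbb E\,\overline{M^2+(1-M)^2}\le1$. Hence $w_0\ge1/2$. Let $Y_0$ be the zero-frequency part of $Y$. Apply Jensen's inequality for $x\mapsto x^{-2}$ to the eigenvalues of $Y$, weighted by the diagonal of $Y_0$ in an eigenbasis of $Y$. This gives

$$W\ge\frac{w_0}m\operatorname{tr}(Y^{-2}Y_0)\ge\frac1{2m}\frac{(\operatorname{tr}Y_0)^3}{(\operatorname{tr}YY_0)^2}.$$

Now $\mathbb E\operatorname{tr}Y_0\ge d/4$, and

$$\mathbb E\operatorname{tr}(YY_0)\le\mathbb E\operatorname{tr}Y^2\le d+(d^2+d)\sum_k\gamma_k^2\le d(1+2v).$$

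By Fact 3 and Markov's inequality, with probability at least $1/24$ we have both $\operatorname{tr}Y_0\ge d/8$ and $\operatorname{tr}(YY_0)\le48d(1+2v)$. On this event $W\ge cv/(1+v)^2$, and (12) completes the proof. ∎

### E Proof of Theorem 6

Let $\tau_0=(24\pi L\varepsilon)^{1/3}$. The assumptions give $\tau_0\to0$ and $P\tau_0\to\infty$. Since $\rho(\omega)\sim|\omega|^2$ near zero, Riemann sums give, for $t\asymp\tau_0$,

$$\sum_\omega\ell_\omega(t-\ell_\omega)_+\sim\frac{Pt^3}{24\pi L},\qquad\sum_\omega(t-\ell_\omega)_+\sim\frac{Pt^2}{8\pi L}.$$

By monotonicity, $\tau\sim\tau_0$. As $v/\Delta^2=O(\varepsilon)$, we get $Q_*\sim8\pi L\varepsilon/\tau_0=\tau_0^2/3$, and Theorem 3 gives the first claim.

Part (a) follows from Theorem 5, because $\min(v,1/v)\gg\varepsilon^{2/3}$ in that range.

In part (b), we have $1/v=o(\varepsilon^{2/3})$. The rows for Mixup and interpolating WMix follow from Theorems 5 and 3. For the other rows we use Theorem 2(b). With $\nabla$ the discrete gradient, Parseval's identity gives

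$$b(w^\circ)\le L\sum_\omega w^\circ_\omega\rho(\omega)=L\,\frac{\mathbb E\sum_p|\nabla M(p)|^2}{\mathbb E\sum_p(M(p)-\lambda)^2}. \tag{13}$$

**CutMix.** A box of side $t\le N/2$ has $b(w^\circ)\le8L/t$ by (13). It also has $\sum_\omega(w_\omega^\circ)^2\le\max w^\circ\le2t^2/P$. Taking $t=\lceil\varepsilon^{-1/4}\rceil$ gives risk $O(\sqrt\varepsilon)$. Theorem 4 gives the matching lower bound for all hard masks.

**GMix.** Here $1\ll s\ll N$. Riemann sums give

$$\sum_p(1-M(p))\sim2\pi s^2,\qquad\sum_p(M(p)-\lambda)^2\sim\pi s^2,\qquad\sum_p|\nabla M(p)|^2\to\pi .$$

They also give $w_\omega^\circ=\frac{4\pi s^2}P\big(e^{-s^2|\omega|^2}+o(1)\big)$, uniformly for $\omega\ne0$ with $s|\omega|$ bounded. This profile has limiting total mass one, and $\max w^\circ=O(s^2/P)$. Hence $\sum_\omega(w_\omega^\circ)^2\sim2\pi s^2/P$.

The profile gives $b(w^\circ)\ge(1-o(1))L/s^2$, and (13) gives the matching upper bound. Therefore

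$$Q(w^\circ)\sim L^2s^{-4}+2\pi s^2\varepsilon,\qquad u^2=O(s^4\varepsilon^2+1/v)=o(Q(w^\circ)).$$

The leading expression is minimized at $s^6=L^2/(\pi\varepsilon)$, where it equals $\frac13(27\pi L\varepsilon)^{2/3}$. ∎

### F Proofs of Theorems 7 and 8

#### F.1 Deep backbones

**Upper bound.** Put $q=\sqrt{Q(w)}+v\max_\omega w_\omega$. We may assume that $q$ is smaller than a constant depending on $K$. Let $\hat\mu^g$ and $\hat\Omega^g_w$ be computed from the score maps of $g$. By (2), the loss minimized over $(\theta,\theta_{\rm b})$ is a decreasing function of $\hat J(g)=P(\hat\mu^g)^2/\hat\Omega_w^g$. So $\hat g$ maximizes $\hat J$.

The scalar $\hat\Omega_w^g$ is a quadratic form in the centered score maps. Its nonzero eigenvalues are $w_\omega/m$, with at most $m$ copies for each $\omega$. Its mean is within $(b(w)+2w_0/m)S_0^g$ of $S_0^g$.

Apply Fact 1 with $t=2d$ and take a union bound over $\mathcal G$. With probability at least $1-4e^{-d}$, every $g$ satisfies

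$$|\hat\Omega_w^g/S_0^g-1|\le C_Kq,\qquad\sqrt P\,\Big|\hat\mu^g-\frac{\mu_+^g-\mu_-^g}2\Big|\le C_K\sqrt{vS_0^g}.$$

Since $\sqrt v\le q\Delta\le q\sqrt{J_*}$, these imply $|\hat J(g)^{1/2}-J(g)^{1/2}|\le C_Kq\sqrt{J_*}$ for all $g$, after enlarging $C_K$. Comparing $\hat g$ with a maximizer of $J$ proves the bound. For WMix, $v\max w^*=R\le Q_*$.

**Lower bound.** Let the images have $\lfloor e^d\rfloor$ independent Gaussian channels, and let $\mathcal G$ be the set of channel selectors. In a reference task, every channel has spectrum $1$ and class means $\pm\Delta/\sqrt P$. In task $g$, channel $g$ instead has class means $\pm(\Delta+\sqrt v/4)/\sqrt P$ and spectrum $1-\psi_\omega$, where

$$\psi_\omega=\tfrac14\sqrt R\,(1-\ell_\omega/\tau)_+ .$$

By (9), $\sqrt R\le\tau$ and $\sum_\omega\psi_\omega^2\le v/16$. The first inequality, together with $\psi_0\le1/4$, verifies the assumptions with $K=2$. The Kullback–Leibler divergence of the training set from the reference is at most

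$$\frac m2\Big(\sum_\omega\psi_\omega^2+\frac v{16}\Big)\le\frac d{16}.$$

By Fano's inequality, any algorithm selects a wrong channel with probability at least $1-(d/16+\log2)/\log\lfloor e^d\rfloor\ge1/2$ on some task. A wrong channel has

$$J/J_*=\big(1-\sqrt R/4\big)\big(1+\sqrt v/(4\Delta)\big)^{-2}\le1-c\sqrt{Q_*}.\qquad∎$$

#### F.2 Cross-entropy

Let $h=\log\cosh$. In this proof, constants may depend on the law of $\lambda$. The function

$$(a,s)\mapsto\mathbb E[h(a+s\tilde y)-\tilde y(a+s\tilde y)]$$

is strictly convex, and the assumption on $\lambda$ makes it coercive. It is even in $a$ and decreasing in $s$ at the origin. So its minimum $F_*$ is attained at $(0,s_*)$ for some $s_*>0$.

For general parameters, put $a=\theta^\top x_{\rm av}+\theta_{\rm b}$, $s=\theta^\top\hat\mu$ and

$$\varphi=f-s_*\tilde y=a+(s-s_*)\tilde y+\theta^\top\zeta .$$

These three terms are orthogonal, by Appendix A. With $\Lambda=\operatorname{ess\,sup}\zeta^\top\Sigma^{-1}\zeta\ge1$, it follows that

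$$|a|+|s-s_*|+\|\theta^\top\zeta\|_\infty\le C\sqrt\Lambda\,\|\varphi\|_2. \tag{14}$$

By the optimality of $(0,s_*)$ and $\mathbb E[\zeta\mid\tilde y]=0$, the loss equals

$$F_*+\mathbb E\big[h(s_*\tilde y+\varphi)-h(s_*\tilde y)-h'(s_*\tilde y)\varphi\big].$$

This is always at most $F_*+\|\varphi\|_2^2/2$. It is at least $F_*+c\|\varphi\|_2^2$ when $\|\varphi\|_\infty\le1$.

Put $\hat\Delta^2=\hat\mu^\top\Sigma^{-1}\hat\mu$. The choice $a=0$, $\theta=s_*\Sigma^{-1}\hat\mu/\hat\Delta^2$ has $\|\varphi\|_2=s_*/\hat\Delta$. For a large constant $C_1$ and small $\delta=\sqrt\Lambda/\hat\Delta$, (14) shows that the loss is strictly larger wherever $\|\varphi\|_2=C_1/\hat\Delta$. By convexity, the minimizer lies inside this ellipsoid. So the left side of (14) is $O(\delta)$ at the minimizer, and in particular $s>0$.

At the minimizer, the stationarity condition in $\theta$ says that $\mathbb E[h'(f)\zeta]$ is a multiple of $\hat\mu$. Subtracting $\mathbb E[h'(a+s\tilde y)\zeta]=0$ shows that $\mathbb E[\chi\zeta\zeta^\top]\theta$ is a multiple of $\hat\mu$, where

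$$\chi=\int_0^1h''(a+s\tilde y+r\,\theta^\top\zeta)\,dr=(1+O(\delta))\,h''(s_*\tilde y).$$

Here we used $|(\log h'')'|\le2$. The multiple is positive because $s>0$.

Finally, averaging $h''(s_*\tilde y)$ over either one of the two labels gives

$$\pi(\lambda)=\tfrac12\big[h''(s_*)+h''(s_*(2\lambda-1))\big],$$

whatever the other label is. By the conditional independence in Appendix A and by (6), $\mathbb E[h''(s_*\tilde y)\zeta\zeta^\top]$ is therefore a positive multiple of $\hat\Omega_{w'}$. Dividing $\mathbb E[\chi\zeta\zeta^\top]$ by that multiple gives $B$. ∎
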